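# Solving inverse problems from $k+1$ off-grid Fourier samples: sharp stability exponents for generative functions and auto-encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g:[0,1]^k\to\mathbb R^n$ be a Lipschitz generative function that represents a signal with error $\delta$. Given $m>k$ Gaussian measurements, least squares over the range of $g$ is known to recover the signal with error about $\delta^{1-k/m}$. We study measurements that are instead samples, at independent uniformly random locations, of the Fourier transform or of any other injective real-analytic linear transform. No incoherence is assumed. We fix $k<m<n$ and let $\delta\to0$.

First, the exponent $1-k/m$ remains attainable and optimal. It is reached by a pruned search and, under any prior on the represented signals, by posterior sampling. Second, least squares can be far worse. For transforms of one variable we determine its exact worst-case exponent. This exponent is at most $(1-k/m)^{\lfloor (n-1)/m\rfloor}$, and it is the reciprocal of a Fibonacci number when $m=2k$ and $k$ divides $n-1$. Third, if $g$ comes with a Lipschitz encoder, least squares over the signals that the auto-encoder reproduces has exponent $1$. The constants depend on $n$, and no claim is made about running time.

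## I. Introduction

### A. Problem statement

Magnetic resonance imaging and optical coherence tomography acquire a signal $x\in\mathbb R^n$ by sampling its Fourier transform. The data have the form $y=Ax+z$, where each of the $m$ rows of $A$ is determined by one frequency and $z$ is noise. When $m<n$, recovery requires a signal model. A common choice is a generative function (GF) $g:[0,1]^k\to\mathbb R^n$, such as the decoder of a trained auto-encoder (AE), whose range $\mathcal G$ passes within distance $\delta$ of $x$.

The standard estimate, introduced in [2], is
$$\hat x\in\operatorname*{argmin}_{v\in\mathcal G}\|Av-y\|.\tag{1}$$
Peng, Jalali and Yuan [1] showed that, for Lipschitz $g$ and Gaussian $A$, this estimate succeeds as soon as $m>k$. Without noise, its error is at most about $\delta^{1-k/m}$. We call the power of $\delta$ in such a bound the *stability exponent*.

That work is motivated by the two imaging methods above, but its proof does not apply to them. It takes a union bound over about $\delta^{-k}$ points, using the fact that a Gaussian matrix shrinks a given vector by a factor $\delta$ with probability about $\delta^m$. A Fourier transform can have a zero of order $n-1$. This raises the probability to $\delta^{m/(n-1)}$, and the union bound then needs more than $(n-1)k$ samples.

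We ask whether $m>k$ samples still suffice, with what stability, and with which decoder. For fixed $k<m<n$ and $\delta\to0$, the answers are as follows.

| Model | Decoder | Exponent |
|---|---|---|
| Lipschitz GF | pruned search | $1-k/m$, optimal |
| Lipschitz GF | least squares (1) | $\alpha(k,m,n)$, exact for transforms of one variable |
| Lipschitz AE | least squares over reproduced signals | $1$ |

The number $\alpha$ is positive, but $\ln(1/\alpha)\sim nk/m^2$ when $k\ll m\ll n$. Thus one-dimensional Fourier samples support the same exponent as Gaussian measurements, while least squares needs on the order of $\sqrt{nk}$ of them to guarantee any fixed exponent.

### B. Notations

The Euclidean norm is $\|\cdot\|$, and $B(v,t)$ is a closed ball. We write $|\cdot|$ for cardinality or Lebesgue measure, and $\log$ has base 2. The $b$-bit quantization of $\omega\in[0,1)$ is $[\omega]_b=2^{-b}\lfloor2^b\omega\rfloor$. Since $n$ is fixed, distances are not divided by $\sqrt n$.

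### C. Paper organization

Section II gives the optimal exponent. Section III treats least squares, with and without an encoder. Section IV discusses earlier work and Section V gives examples. The proofs are in Section VI, and Section VII concludes.

## II. Recovery using GFs

**Definition 1.** An *analytic acquisition system* is a map $a:\Omega=[0,1]^D\to\mathbb R^n$ that is real-analytic on a neighborhood of $\Omega$ and whose values span $\mathbb R^n$. The transform of $v\in\mathbb R^n$ is $p_v(\omega)=\langle a(\omega),v\rangle$. The sensing matrix is defined by
$$Av=(p_v(\omega_1),\dots,p_v(\omega_m)),$$
where $\omega_1,\dots,\omega_m$ are independent and uniform on $\Omega$.

The main example is $p_v(\omega)=\sum_{t=0}^{n-1}v_t\cos(\pi t\omega)$, the real part of the Fourier transform.

Throughout, we fix such a system, integers $1\le k<m<n$, and numbers $L,\upsilon,\varepsilon>0$. "For small $\delta$" means for all $\delta\in(0,\delta_0)$, where $\delta_0$ depends only on these data. In particular, $\delta_0$ does not depend on the GF or the signal.

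Consider the following *pruned search*, with $K=2+4\sqrt m\max_\Omega\|a\|$.

1. Take a $\delta$-net $\mathcal F\subset\mathcal G$ of minimum size.
2. Say that $v,v'\in\mathcal F$ *conflict* if $\|A(v-v')\|\le K\delta$ and $\|v-v'\|>\frac12\delta^{1-k/m-\upsilon}$.
3. Select a conflict-free subset $\mathcal I\subset\mathcal F$ by a randomized rule that does not look at $y$.
4. Return a minimizer $\hat x$ of $\|Av-y\|$ over $v\in\mathcal I$.

**Theorem 1.** The following hold for small $\delta$.

(a) For every $L$-Lipschitz GF there is a selection rule with this property. For each $x$ with $\operatorname{dist}(x,\mathcal G)\le\delta$, with probability at least $1-\varepsilon$, the pruned search satisfies
$$\|\hat x-x\|\le\delta^{1-k/m-\upsilon}\qquad\text{for all }\|z\|\le\delta.$$

(b) There is an $L$-Lipschitz GF such that, even with $z=0$, every decoder has error at least $\delta^{1-k/m+\upsilon}$ with probability at least $1/3$ on some fixed $x$ with $\operatorname{dist}(x,\mathcal G)\le\delta$.

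Part (b) is elementary and holds for every sensing matrix. Part (a) also gives a guarantee for a more familiar decoder.

**Corollary 1.** Let $g$ be $L$-Lipschitz, and let $x$ be drawn from any prior supported within distance $\delta$ of $\mathcal G$. Let $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le\delta$, where $x$, $z$ and $A$ are independent. For small $\delta$, a sample $x'$ from the posterior given $(A,y)$ satisfies $\|x'-x\|\le\delta^{1-k/m-\upsilon}$ with probability at least $1-\varepsilon$.

*Proof.* Choose $C\ge1$ such that $\|z\|\le C\delta$ with probability at least $1-\varepsilon/4$. Apply Theorem 1(a) with $(C\delta,\upsilon/2,\varepsilon/4)$. As in [4], the pairs $(x,\hat x)$ and $(x',\hat x)$ have the same law. The triangle inequality finishes the proof. ∎

**Remark 1.** Without incoherence, $\delta_0$ must depend on $n$. The vector with $p_v(\omega)=\cos^{n-1}(\pi\omega)$ has norm at least $n^{-1/2}$. With probability at least $1/2$, all of its $m$ samples are below $e^{-cn/m^2}$ in absolute value, for an absolute constant $c>0$.

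## III. Least squares and auto-encoders

The exponent of (1) is the value of a scheduling problem.

**Definition 2.** A *schedule* consists of numbers $0<R<E$ and finite sets $\mathcal T_1,\dots,\mathcal T_m\subset(R,E)$ with $\sum_j|\mathcal T_j|\le n-1-m$. Let $b_j(S)$ be the length of the longest open subinterval of $(R,S)$ that contains no point of $\mathcal T_j$. The schedule is *feasible* if
$$\sum_{j=1}^m b_j(S)\le kS\qquad\text{for all }S\in[R,E].\tag{2}$$
Let $\alpha=\alpha(k,m,n)$ be the infimum of $R/E$ over feasible schedules.

To read this definition, think of an error vector of norm $2^{-R}$ whose samples have size $2^{-E}$. The set $\mathcal T_j$ records the magnitudes of the successive derivatives of its transform at $\omega_j$. Knowing the vector to precision $2^{-S}$ then reveals $b_j(S)$ bits of $\omega_j$. At that precision, a Lipschitz GF can encode only about $kS$ bits.

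**Theorem 2.** The following hold for small $\delta$.

(a) Let $g$ be $L$-Lipschitz and $\operatorname{dist}(x,\mathcal G)\le\delta$. With probability at least $1-\varepsilon$, for all $\|z\|\le\delta$, every solution of (1) satisfies $\|\hat x-x\|\le\delta^{\alpha-\upsilon}$.

(b) Suppose $D=1$. There are an $L$-Lipschitz GF, depending on $\delta$, and a signal $x$ with $\operatorname{dist}(x,\mathcal G)\le\delta$, such that the following holds for $z=0$. With probability at least $1-\varepsilon$, every solution of (1) satisfies $\|\hat x-x\|\ge\delta^{\alpha+\upsilon}$.

The exponent is therefore the same for all transforms of one variable. The next result evaluates it.

**Theorem 3.** For all $1\le k<m<n$,
$$\Big(1-\frac km\Big)^{\lceil\frac{n-1-k}{m-k}\rceil}\le\alpha\le\Big(1-\frac km\Big)^{\lfloor\frac{n-1}{m}\rfloor}.\tag{3}$$
If $m-k$ divides both $m$ and $n-1$, then
$$\alpha=1/\Phi_{(n-1-k)/(m-k)},$$
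where $h=m/(m-k)$, $\Phi_i=1$ for $i\le0$, and $\Phi_{i+1}=\Phi_i+\dots+\Phi_{i-h+1}$ for $i\ge0$.

The divisibility condition always holds when $m=k+1$.

**Remark 2.** Since $\alpha>0$, letting $\delta\to0$ in Theorem 2(a) shows that $k+1$ noiseless samples almost surely determine any fixed $x\in\mathcal G$. The loss of least squares concerns stability only. By (3), for $D=1$ this loss is strict whenever $n>2m$.

The AE-based algorithm of [1] looks for signals that the AE reproduces, and these may form a small part of $\mathcal G$. When the encoder is Lipschitz, this restriction removes the instability.

**Theorem 4.** Let $f:\mathbb R^n\to[0,1]^k$ and $g:[0,1]^k\to\mathbb R^n$ be $L$-Lipschitz, and define
$$\mathcal A_\delta=\{v:\|g(f(v))-v\|\le\delta\}.$$
For small $\delta$ and each $x\in\mathcal A_\delta$, the following holds with probability at least $1-\varepsilon$. For all $\|z\|\le\delta$, every minimizer $\hat x$ of $\|Av-y\|$ over $\mathcal A_\delta$ satisfies $\|\hat x-x\|\le\delta^{1-\upsilon}$.

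## IV. Related work

Recovery from a number of measurements equal to the dimension of the model was studied by Wu and Verdú [5]. Hölder bounds for inverses of random linear maps appear in [6]. The closest results to ours are those of [1] and of Barański, Gutman and Śpiewak [7]. The latter obtain the pointwise exponent $1-k/m$ for sets of box dimension $k$, and exponents close to 1 when the Assouad dimension is below $m$; see also [8]. These results use maps whose rows are random in all $n$ directions. Our rows may have a single random parameter.

Fourier measurements with GFs are analyzed in [9]–[11]. Those bounds are non-asymptotic and linear in the noise, which ours are not. However, their sample counts contain logarithmic factors and a coherence-type parameter of the model, so they do not reach $m=k+1$. Identifiability from few generic experiments is known for analytic parametrizations [12], and stability on $C^2$ manifolds under rank conditions is treated in [13]. Jalal et al. [4] show that posterior sampling is nearly optimal for any measurement process. Corollary 1 supplies a rate for it.

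Theorem 1 relies on the restricted projection theorem of Gan, Guo and Wang [3], which is proved by Fourier decoupling. On its own, that theorem leads to a list of $\delta^{-o(1)}$ candidates. Lemma 7 passes to a single estimate without extra samples.

Treating large and small derivatives separately is a standard device in metric Diophantine approximation [14]. Lemma 4 is a simple quantitative form of an idea in [15]. The construction for Theorem 2(b) uses classical Abel–Goncharov interpolation.

## V. Examples

Definition 1 covers the following transforms.

- Cosine samples $\sum_t v_t\cos(\pi\langle t,\omega\rangle)$ of an image indexed by $t\in\{0,\dots,N-1\}^D$.
- The same samples restricted to any frequency box with nonempty interior.
- Laplace samples $\sum_t v_te^{-\lambda_t\omega}$ with distinct rates $\lambda_t$.

Theorem 1(a) applies to complex Fourier samples of real signals, by discarding the imaginary parts. Keeping them does not rescue least squares. The Fourier transform of a symmetric signal of length $2n-1$ is a phase factor times a cosine polynomial with $n$ coefficients, so Theorem 2(b) applies to such signals.

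Theorem 3 gives the following exact exponents for $D=1$.

| $k$ | $m$ | $n$ | Pruned search | Least squares |
|---|---|---|---|---|
| 1 | 2 | 5 | 1/2 | 1/5 |
| 2 | 3 | 10 | 1/3 | 1/105 |
| 100 | 200 | 1001 | 1/2 | 1/89 |
| 100 | 200 | 2001 | 1/2 | 1/10946 |

## VI. Proofs

Below, $C$ and $c$ denote positive constants that do not depend on $\delta$, the GF, the signal, or the measures considered. We begin with two known results. The first is the rank-one case of the discretized projection theorem [3, Theorem 2.1], in a weaker form than is proved there.

**Lemma 1.** Let $\gamma:I\to\mathbb R^n$ be a smooth curve on a compact interval, with $\det(\gamma,\gamma',\dots,\gamma^{(n-1)})$ nowhere zero. Fix $s\in(0,1)$ and $\eta,\kappa>0$. The following holds for all sufficiently small $\rho$.

Let $\Theta$ be a maximal $\rho$-separated subset of $I$. For $\theta\in\Theta$, let $\mathcal W_\theta$ be a collection of slabs $\{v:i\rho\le\langle\gamma(\theta),v\rangle<(i+1)\rho\}$ with $i\in\mathbb Z$. Let $\nu$ be a finite measure on $[0,1]^n$ with $\nu(B(v,t))\le\lambda t^s$ for all $v$ and all $t\ge\rho$. If $\nu$-almost every point lies in a slab of $\mathcal W_\theta$ for at least $\kappa|\Theta|$ values of $\theta$, then
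$$\sum_{\theta\in\Theta}|\mathcal W_\theta|\ge\rho^{-1-s+\eta}\,\nu(\mathbb R^n)/\lambda.$$

**Lemma 2.** There are $C,c_0>0$, depending only on the system, with the following property. Let $\phi$ be a partial derivative of order between $0$ and $n$ of some $p_v$. Let $J\subset\Omega$ be a cube of side $h$, let $\partial_e$ be a coordinate derivative, and let $s,t>0$. Then
$$|\{\omega\in J:|\phi(\omega)|<s\sup\nolimits_J|\phi|\}|\le Cs^{c_0}|J|,\tag{4}$$
$$|\{\omega\in J:|\phi(\omega)|\le s,\ |\partial_e\phi(\omega)|\ge t\}|\le C\frac{s}{th}|J|.\tag{5}$$

*Proof.* These functions lie in a fixed finite-dimensional space of analytic functions. Inequality (4) holds near each point by [16, Proposition 3.4], and hence on $\Omega$ by compactness.

By Gabrielov's uniform finiteness theorem [17], every axis-parallel segment splits into at most $C$ intervals on which $\phi$ is monotone. On each of them, the set in (5) has length at most $2s/t$. Fubini's theorem gives (5). ∎

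**Lemma 3.** (a) There is a polynomial map $\psi:\mathbb R\to\mathbb R^{D-1}$ with the following property. Let $\partial$ denote differentiation along the curves $t\mapsto(t,w+\psi(t))$. For linearly independent $v_1,\dots,v_d$, the Wronskian $\det(\partial^{i-1}p_{v_l})_{i,l\le d}$ is nonzero almost everywhere on $\Omega$.

(b) Let $d_j\ge0$ be finitely many integers with sum $n$, and let the points $\omega_j$ be independent and uniform. Almost surely, $v=0$ is the only vector for which, for every $j$, all derivatives of $p_v$ of order less than $d_j$ vanish at $\omega_j$.

*Proof.* (a) Choose $n$ interior points of $\Omega$, with distinct first coordinates, at which the values of $a$ are independent. By Weierstrass approximation, the graph over $[0,1]$ of some polynomial map $\psi$ stays in $\Omega$ and passes arbitrarily close to these points. Hence $v\mapsto p_v(t,\psi(t))$ is injective.

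Independent analytic functions of one variable have a Wronskian that is not identically zero. The Wronskian in the statement is therefore a nonzero analytic function on $\Omega$, and its zero set is null.

(b) Let $W_j$ be the space of vectors satisfying the conditions at the first $j$ points. Given the first $j-1$ points, apply (a) to $\min(d_j,\dim W_{j-1})$ independent vectors of $W_{j-1}$. Almost surely, the dimension drops by at least this number. It therefore ends at zero. ∎

**Lemma 4.** Let $E\ge2$ be an integer and $\Sigma\subset\{0,1\}^{kE}$. Suppose that $\varphi:\Sigma\to\mathbb R^n$ satisfies $\|\varphi(\sigma)-\varphi(\sigma')\|\le M2^{-S}$ whenever $\sigma$ and $\sigma'$ share their first $kS$ bits, for $0\le S<E$. Then $\varphi(\Sigma)$ lies in the range of a $3ME$-Lipschitz GF.

*Proof.* Split $\sigma$ into blocks $\sigma_0,\dots,\sigma_{E-1}\in\{0,1\}^k$. Let $\beta=(1-1/E)/2$ and
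$$u(\sigma)=(1-\beta)\sum_i\beta^i\sigma_i\in[0,1]^k.$$
If $\sigma$ and $\sigma'$ first differ in block $S$, then
$$\|u(\sigma)-u(\sigma')\|\ge\beta^S(1-2\beta)\ge2^{-S}/(3E).$$
Thus $u(\sigma)\mapsto\varphi(\sigma)$ is $3ME$-Lipschitz. Extend it by Kirszbraun's theorem. ∎

### A. Proof of Theorem 1

Lemmas 5 and 6 bound the mass of the signals whose samples resemble those of a typical signal. Lemma 7 uses this bound to prune the net.

**Lemma 5.** Fix $\eta\in(0,1]$. Let $\nu$ be a probability measure on $[0,1)^n$, let $X\sim\nu$, and let $\omega$ be independent of $X$ and uniform on $\Omega$. For $\rho$ a negative power of two, let $M(X)$ be the maximum of $\nu(Q)/\operatorname{side}(Q)$ over dyadic cubes $Q\ni X$ with side in $[\rho,1]$. Then
$$\nu\{v:|p_{v-X}(\omega)|\le\rho\}\le\rho^{1-\eta}M(X)\tag{6}$$
with probability tending to 1 as $\rho\to0$, uniformly in $\nu$.

*Proof.* It suffices to consider an arbitrary sequence of pairs $(\rho,\nu)$ with $\rho\to0$. In the coordinates of Lemma 3(a), Lebesgue measure is $dt\,dw$. Almost every point of $\Omega$ lies on an arc along which $\gamma(t)=a(t,w+\psi(t))$ satisfies the hypothesis of Lemma 1. By dominated convergence, we may assume that $\omega$ is uniform, in $t$, on one such compact arc.

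Fix $\kappa>0$ and let $s=1-\eta/4$. For $\lambda\in\{1,2,4,\dots,1/\rho\}$, the restriction of $\nu$ to $\{M\le\lambda\}$ gives mass at most $C\lambda t^s$ to each ball of radius $t\ge\rho$.

Call a slab *$\lambda$-heavy* if its enlargement by a fixed large factor has $\nu$-mass above $\lambda\rho^{1-\eta}/2$. For each $\theta\in\Theta$ there are at most $C\rho^{\eta-1}/\lambda$ such slabs. Let $\mathcal B_\lambda$ consist of the points of $\{M\le\lambda\}$ that lie in a $\lambda$-heavy slab for at least $\kappa|\Theta|$ values of $\theta$. Lemma 1, applied to $\nu|_{\mathcal B_\lambda}$ with $\eta/4$ in place of $\eta$, gives
$$C\rho^{\eta-2}/\lambda\ge\rho^{\eta/2-2}\,\nu(\mathcal B_\lambda)/(C\lambda).$$
Hence $\nu(\bigcup_\lambda\mathcal B_\lambda)\le C\rho^{\eta/2}\log(2/\rho)\to0$.

Let $X$ be outside this union, and choose $\lambda$ with $\lambda/2<M(X)\le\lambda$. If (6) fails at $\omega$, then $X$ lies in a $\lambda$-heavy slab at the nearest point of $\Theta$, because $\gamma$ is Lipschitz. This has conditional probability at most $C\kappa$. Since $\kappa$ is arbitrary, the lemma follows. ∎

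From now on, $\Delta$ is a negative power of two, and $Q_l(v)$ is the dyadic cube of side $\Delta^l$ that contains $v$.

**Lemma 6.** Fix integers $1\le i\le T$ and a constant $C_1$. Let $\nu$ be a probability measure on $[0,1)^n$, and let $X\sim\nu$ be independent of $A$. With probability tending to 1 as $\Delta\to0$, uniformly in $\nu$,
$$\nu\{v:\|A(v-X)\|_\infty\le C_1\Delta^i\}\le\Delta^{-2m-1}\max_{0\le l\le i}\nu(Q_l(X))\,\Delta^{m(i-l)}.$$

*Proof.* Let $Y_j(v)=\lfloor p_v(\omega_j)/\Delta^i\rfloor$, and define
$$\nu_j(l)=\nu\{v\in Q_l(X):Y_{j'}(v)=Y_{j'}(X)\text{ for all }j'\le j\}.$$

Fix $l<i$. Condition on $Q_l(X)$ and on $(\omega_{j'},Y_{j'}(X))$ for $j'<j$. The conditional law of $X$ is the normalized restriction of $\nu$ to the set defining $\nu_{j-1}(l)$, and $\omega_j$ is independent of $X$.

Rescale $Q_l(X)$ to the unit cube and apply Lemma 5 with $\rho=\Delta^{i-l}$ and $\eta=1/T$. The factor $\rho^{-\eta}$ is at most $\Delta^{-1}$. Replacing dyadic cubes by the cubes $Q_{l'}$ costs at most another $\Delta^{-1}$. So, with probability tending to 1,
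$$\nu_j(l)\le\Delta^{-2}\max_{l\le l'\le i}\nu_{j-1}(l')\,\Delta^{i-l'}$$
for all $j$ and $l$, the case $l=i$ being trivial. Induction on $j$ gives
$$\nu_j(l)\le\Delta^{-2j}\max_{l\le l'\le i}\nu_0(l')\,\Delta^{j(i-l')}.$$

The map $(Y_1,\dots,Y_m)$ partitions the unit cube into cells, and the cell of $X$ has mass $\nu_m(0)$. The set in the statement lies in the union of boundedly many neighboring cells. Each cell neighbors boundedly many others, so the expected ratio of the mass of this union to $\nu_m(0)$ is at most $C$. By Markov's inequality, the ratio exceeds $\Delta^{-1}$ with probability at most $C\Delta$. ∎

**Lemma 7.** Let $0<k'<m$ and $0<\upsilon'<m-k'$. There is an integer $T$ such that the following holds as $\delta=\Delta^T\to0$. For every $\mathcal F\subset[0,1)^n$ with $|\mathcal F|\le\delta^{-k'}$ and every probability measure $\mu$ on $\mathcal F$, there is a set $\mathcal I(A)\subset\mathcal F$ with two properties.

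1. No $v,v'\in\mathcal I(A)$ satisfy both $\|A(v-v')\|_\infty\le\delta$ and $\|v-v'\|>r:=\delta^{1-k'/m-2\upsilon'}$.
2. $\mathbb E\,\mu(\mathcal I(A))\to1$, uniformly in $\mathcal F$ and $\mu$.

*Proof.* **Clusters.** Let $\nu$ be the average of $\mu$ and the uniform measure on $\mathcal F$. Set $\lambda=\delta^{k'-m+\upsilon'}>1$. Call a dyadic cube of side $\ell\in\{1,\Delta,\dots,\Delta^T\}$ *dense* if its $\nu$-mass is at least $\lambda\ell^m$.

The unit cube is not dense. Every cube of side $\delta$ that meets $\mathcal F$ is dense, since its mass is at least $\delta^{k'}/2$. The maximal dense cubes, which we call *clusters*, therefore partition $\mathcal F$. The parent of a cluster is not dense, so a cluster $Q$ of side $\ell$ satisfies
$$\lambda\ell^m\le\nu(Q)\le\Delta^{-m}\lambda\ell^m,\qquad\ell\le\delta^{\upsilon'}r,\qquad|\mathcal F\cap Q|\le2\Delta^{-m}\delta^{\upsilon'}(\ell/\delta)^m.\tag{7}$$

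Say that $X\in\mathcal F$ *collides* with a cluster $Q$ if some $v\in\mathcal F\cap Q$ has $\|v-X\|>r$ and $\|A(v-X)\|_\infty\le\delta$. Delete $X$ if it collides with a cluster whose side is at least that of its own cluster. The remaining set $\mathcal I(A)$ has property 1. Since $\mu\le2\nu$, it suffices to show that $X\sim\nu$ is deleted with vanishing probability.

**Few clusters have samples near those of $X$.** Let $C_0=1+\sqrt n\max_\Omega\|a\|$. Write $c_Q$ and $\ell_Q$ for the center and side of $Q$. Let $H(X,A)$ count the clusters $Q$ that are at least as large as the cluster of $X$ and satisfy
$$\|A(c_Q-X)\|_\infty\le2C_0\ell_Q.$$

Consider a side $\Delta^i$ that is at least the side of the cluster of $X$. Then $\nu(Q_l(X))\le\Delta^{-m}\lambda\Delta^{ml}$ for all $l\le i$. With probability tending to 1, Lemma 6 bounds the mass of $\{v:\|A(v-X)\|_\infty\le3C_0\Delta^i\}$ by $\Delta^{-3m-1}\lambda\Delta^{mi}$. Each counted cluster of side $\Delta^i$ lies in this set and has mass at least $\lambda\Delta^{mi}$. Therefore
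$$\mathcal Z_X=\{(\omega_1,\dots,\omega_m):H(X,A)>T\Delta^{-3m-1}\}\quad\text{satisfies}\quad\mathbb E|\mathcal Z_X|\to0.\tag{8}$$

**Such a cluster rarely causes a collision.** Fix $X$ and a cluster $Q$ of side $\ell$ that contains a point farther than $r$ from $X$. Let $p=p_{c_Q-X}$. Then $\sup_\Omega|p|\ge cr$, and a collision forces $|p(\omega_j)|\le C_0\ell$ for all $j$.

Take the maximal dyadic cubes $J\subset\Omega$ on which $|p|\le2C_0\ell$, and keep those that meet $\{|p|\le C_0\ell\}$. They are disjoint and cover that set. By (4) and (7), each has side $h\le C\delta^{c_1}$, where $c_1=c_0\upsilon'/D$.

On the dyadic parent of $J$, the function $p$ oscillates by at least $C_0\ell$. So some coordinate derivative $\partial_ep$ reaches $c\ell/h$ in absolute value there. Put
$$\tau=\delta^{c_2},\qquad c_2=\min\{c_1/2,\ \upsilon'/(2m)\}.$$
By (4) on the parent, $|\partial_ep|\ge\tau\ell/h$ on all but a fraction $C\tau^{c_0}$ of $J$.

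On this good part of $J$, every $v\in Q$ satisfies
$$|\partial_ep_{v-X}|\ge\tau\ell/h-C\ell\ge\tau\ell/(2h).$$
By (5), the points of the good part where $|p_{v-X}|\le\delta$ occupy a fraction at most $C\delta/(\tau\ell)$ of $J$.

Now let $\Pi=J_1\times\dots\times J_m$ be a box formed from such cubes. Take a union bound over $v\in\mathcal F\cap Q$ and use (7). The fraction of $\Pi$ on which $X$ collides with $Q$ is at most
$$C\tau^{c_0}+|\mathcal F\cap Q|\Big(\frac{C\delta}{\tau\ell}\Big)^m\le C\Delta^{-m}\delta^{c_3},\qquad c_3=\min\{c_0c_2,\ \upsilon'/2\}.\tag{9}$$
The exponent $c_3$ does not depend on $T$.

**Summing over clusters.** Let $\mathcal Z_X^*$ be the union of all products of $m$ dyadic cubes in which $\mathcal Z_X$ has density above $1/2$. Doob's $L^2$ maximal inequality, applied in each factor, gives $|\mathcal Z_X^*|\le4^{m+1}|\mathcal Z_X|$.

Every box $\Pi$ not contained in $\mathcal Z_X^*$ satisfies $|\Pi|\le2|\Pi\setminus\mathcal Z_X|$. The boxes belonging to one cluster are disjoint. If the cluster is at least as large as that of $X$, it is counted by $H$ on each of its boxes. By (9), given $X$, the probability of deletion is therefore at most
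$$|\mathcal Z_X^*|+C\Delta^{-m}\delta^{c_3}\int_{\Omega^m\setminus\mathcal Z_X}H\ \le\ C|\mathcal Z_X|+CT\Delta^{c_3T-4m-1}.$$
Choose $T>(4m+1)/c_3$ and apply (8). ∎

*Proof of Theorem 1(a).* The net has $|\mathcal F|\le C\delta^{-k}$ and diameter at most $L\sqrt k$. Translate it and shrink it by a constant factor so that it lies in $[0,1)^n$. Choose $k'>k$ and $\upsilon'>0$ with $k'+\upsilon'<m$ and $k'/m+2\upsilon'<k/m+\upsilon$. Apply Lemma 7 with the smallest admissible value $\Delta^T\ge K\delta$.

For small $\delta$, it follows that for every probability measure $\mu$ on $\mathcal F$, a conflict-free set of maximum $\mu$-mass has expected mass at least $1-\varepsilon$.

Consider the game in which one player chooses $v\in\mathcal F$, and the other assigns a conflict-free set to each possible conflict graph. The payoff is $\mathbb P(v\in\mathcal I)$. Both strategy sets are finite. By the minimax theorem, some randomized rule has $\mathbb P(v\in\mathcal I)\ge1-\varepsilon$ for every $v\in\mathcal F$.

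Given $x$, fix $\tilde x\in\mathcal F$ with $\|x-\tilde x\|\le2\delta$. If $\tilde x\in\mathcal I$, then
$$\|A(\hat x-\tilde x)\|\le2\|y-A\tilde x\|\le K\delta.$$
Since $\hat x$ and $\tilde x$ do not conflict, $\|\hat x-x\|\le2\delta+\frac12\delta^{1-k/m-\upsilon}$. This proves (a). ∎

*Proof of Theorem 1(b).* Let $E=\lceil\log(1/\delta)\rceil$ and $R=\lceil(1-k/m)E\rceil$. The sphere of radius $2^{-R}$ in $\mathbb R^{m+1}\subset\mathbb R^n$ is a $C2^{-R}$-Lipschitz image of $[0,1]^m$. Quantize each parameter to $E-R$ bits, interleave the bits, and pad with zeros.

For $R\le S\le E$, the first $m(S-R)\le kS$ bits determine the point to within $C2^{-S}$. By Lemma 4, the sphere lies within $C2^{-E}$ of the range of a $CE$-Lipschitz GF. Multiply everything by $E^{-2}$. For small $\delta$, the Lipschitz constant is then at most $L$, and the representation error is at most $\delta$.

Let $x$ be uniform on the scaled sphere. The kernel of $A$ contains a unit vector $e\in\mathbb R^{m+1}$. Reflection in $e^\perp$ preserves both $Ax$ and the law of $x$. So any decoder has error at least $|\langle x,e\rangle|$ with probability at least $1/2$. This quantity exceeds $\delta^{1-k/m+\upsilon}$ with probability tending to 1. Averaging gives the required fixed signal. ∎

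### B. Proofs of Theorems 2(a) and 4

**Lemma 8.** Fix $\theta\in\{0,1\}$ and $C_2>0$, and let $E$ be a large integer. Let $\mathcal P\subset B(0,1)$. Suppose that, for all integers $0\le R\le S\le E$, the set $\mathcal P\cap B(0,2^{-R})$ is covered by $C_22^{k(S-\theta R)}$ balls of radius $2^{-S}$. With probability at least $1-\varepsilon$, every $v\in\mathcal P$ with $\|Av\|_\infty\le2^{-E}$ satisfies
$$\|v\|\le E^C2^{-\alpha E}\quad\text{if }\theta=0,\qquad\qquad\|v\|\le E^C2^{-E}\quad\text{if }\theta=1.$$

*Proof.* Let $N_i(v,\omega)$ be the largest absolute value of a derivative of $p_v$ of order at most $i$ at $\omega$, and set $N_{-1}=0$. Fix $C_3$ such that $N_n(v,\omega)\le(C_3-1)\|v\|$ for all $v$ and $\omega$.

**Two likely events.** For $u\in\mathbb R^n$, let $\beta(u,\omega)$ be the largest $b\in\{1,\dots,E\}$ such that
$$|\phi(\omega)|\le C_32^{-t-b}\qquad\text{and}\qquad|\partial_e\phi(\omega)|\ge2^{-t-2}$$
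for some $t\in\{0,\dots,E\}$, some coordinate $e$, and some derivative $\phi$ of $p_u$ of order less than $n$. Put $\beta=0$ if there is no such $b$.

By (5), $\mathbb P(\beta(u,\omega_j)\ge b)\le CE2^{-b}$. Independence gives
$$\mathbb P\Big(\sum_j\beta(u,\omega_j)\ge s\Big)\le(CE^2)^m2^{-s}.$$
Take a union bound over $R$, $S$ and the centers $u$ of the corresponding cover. With probability at least $1-\varepsilon/2$, all of them satisfy
$$\sum_j\beta(u,\omega_j)\le k(S-\theta R)+C\log E.\tag{10}$$

By Lemma 3(b), there is an integer $\kappa\ge1$, independent of $E$, such that with probability at least $1-\varepsilon/2$,
$$\max_jN_{d_j-1}(v,\omega_j)\ge2^{1-\kappa}\|v\|\tag{11}$$
for all $v$ and all nonnegative integers $d_j$ with sum $n$. Assume that both events hold.

**From an error vector to a schedule.** Let $v\in\mathcal P$ satisfy $\|Av\|_\infty\le2^{-E}$ and $2^{-R-1}<\|v\|\le2^{-R}$. Put $R'=R+\kappa$. We may assume $R'<E$, since otherwise the conclusion holds.

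Set $t_{j,i}=\lfloor-\log N_i(v,\omega_j)\rfloor$, allowing the value $+\infty$. These numbers are nonincreasing in $i$, and $t_{j,0}\ge E$. Let $d_j\ge1$ count the indices $i\ge0$ with $t_{j,i}>R'$. Then (11) implies $\sum_jd_j\le n-1$. Thus the sets
$$\mathcal T_j=\{t_{j,i}:1\le i<d_j\}\cap(R',E)$$
form a schedule on $[R',E]$.

Fix an integer $S\in[R',E]$ and a center $u$ of the $(R,S)$ cover with $\|u-v\|\le2^{-S}$. Let $(s,s')\subset(R',S)$ have integer endpoints and contain no point of $\mathcal T_j$. For the largest $i$ with $t_{j,i}>s$, we have $t_{j,i}\ge s'$ and $t_{j,i+1}\le s$. Hence
$$N_i(v,\omega_j)\le2^{-s'},\qquad N_{i+1}(v,\omega_j)>2^{-s-1}.$$

Replacing $v$ by $u$ changes each derivative by at most $(C_3-1)2^{-s'}$. If $s'-s\ge\log(4C_3)$, it follows that $\beta(u,\omega_j)\ge s'-s$. Therefore $b_j(S)\le\beta(u,\omega_j)+C$, and (10) gives
$$\sum_jb_j(S)\le k(S+s_0),\qquad s_0=C\log E-\theta R.$$
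After increasing $C$, this holds for all real $S\in[R',E]$, because each $b_j$ is nondecreasing.

Shifting all times by $s_0$ now produces a feasible schedule. Consequently,
$$R+\kappa+s_0\ge\alpha(E+s_0).$$
For $\theta=0$, this gives $R\ge\alpha E-C\log E$. For $\theta=1$, it gives $\alpha(E-R)\le C\log E$. Since $\alpha>0$ by Theorem 3, whose proof is independent of this one, the lemma follows. ∎

*Proof of Theorem 2(a).* Fix a point $\tilde x\in\mathcal G$ nearest to $x$. Then $\|A(\hat x-\tilde x)\|\le K\delta$. The set $\mathcal G-\tilde x$ is bounded and is covered by $C2^{kS}$ balls of radius $2^{-S}$. Rescale it by a constant, and apply Lemma 8 with $\theta=0$ and $E=\log(1/\delta)-O(1)$. ∎

*Proof of Theorem 4.* Here $\|A(\hat x-x)\|\le2\delta$. Every $v\in\mathcal A_\delta\cap B(x,\rho)$ lies within $\delta$ of $g(f(v))$, and $\|f(v)-f(x)\|\le L\rho$. So, for $2\delta\le s\le\rho$, this set is covered by $C(\rho/s)^k$ balls of radius $s$. Rescale the bounded set $\mathcal A_\delta-x$ by a constant, and apply Lemma 8 with $\theta=1$ and $E=\log(1/\delta)-O(1)$. ∎

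### C. Proof of Theorem 2(b)

Choose a feasible schedule on $[R_0,1]$ with $R_0<\alpha+\upsilon/2$. Adding points preserves feasibility, so assume that it has exactly $n-1-m$ points.

Let $E=\lceil\log(1/\delta)\rceil$. Multiply all times by $E-m$, round down, and add $m$. Rounding increases each $b_j$ by at most 1, and the shift adds $km$ to the right side of (2). For large $E$, we obtain a feasible schedule on $[R,E]$ with integer times and $R\le(\alpha+\upsilon/2)E$.

Let $d_j=|\mathcal T_j|+1$, so that $\sum_jd_j=n-1$. List the points of $\mathcal T_j$ together with the endpoints as
$$R=t_{j,0}<t_{j,1}<\dots<t_{j,d_j}=E.$$
For $l\ge1$, the numbers $H_{j,l}=b_j(t_{j,l})$ are nondecreasing in $l$, are at least $t_{j,l}-t_{j,l-1}$, and tend to infinity with $E$.

**Construction.** For $\omega=(\omega_1,\dots,\omega_m)\in[0,1)^m$, define $v(\omega)$ by the $n$ linear equations
$$p_v(\omega_0)=2^{-R},\qquad p_v^{(d_j-l)}\big([\omega_j]_{H_{j,l}}\big)=0\quad(1\le j\le m,\ 1\le l\le d_j).\tag{12}$$
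As $E\to\infty$, the matrix of this system converges to the matrix with unquantized nodes. By Lemma 3(b), we can fix $\omega_0$ so that the limit is invertible for almost every $\omega$.

Call $\omega$ *regular* if the matrix of (12) has an inverse of norm at most $E$. This event has probability tending to 1. For regular $\omega$, we have $\|v(\omega)\|\le E2^{-R}$.

**Derivative bounds.** Fix a regular $\omega$ and let $p=p_{v(\omega)}$. Fix $j$ and an integer $S\in(R,E]$, and choose $l$ with $t_{j,l-1}<S\le t_{j,l}$. Let $I_b=\{\xi\in[0,1]:|\xi-\omega_j|\le2^{-b}\}$.

For $b\le H_{j,i}$, the function $p^{(d_j-i)}$ has a zero in $I_b$. The mean value theorem gives
$$\sup_{I_b}|p^{(d_j-i)}|\le2^{1-b}\sup_{I_b}|p^{(d_j-i+1)}|.$$
Start from $|p^{(d_j)}|\le CE2^{-R}$. Apply this inequality with $b=H_{j,i}$ for $i<l$, and with $b=b_j(S)$ for $i\ge l$. The intervals used are nested, and
$$R+H_{j,1}+\dots+H_{j,l-1}+b_j(S)\ge S.$$
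Hence
$$|p^{(d_j-i)}(\xi)|\le CE2^{-S}\qquad\text{for }l\le i\le d_j\text{ and }\xi\in I_{b_j(S)}.\tag{13}$$

This has two consequences. First, taking $S=E$ shows that the matrix $A$ with sample locations $\omega$ satisfies
$$\|Av(\omega)\|\le CE2^{-E}.\tag{14}$$

Second, suppose that a regular $\omega'$ shares with $\omega$ the first $b_j(S)$ bits of coordinate $j$, for every $j$. Its nodes with index $i<l$ coincide with those of $\omega$, and its other nodes lie in $I_{b_j(S)}$. By (13), $v(\omega)$ satisfies the equations of $\omega'$ up to $CE2^{-S}$. Thus
$$\|v(\omega)-v(\omega')\|\le CE^22^{-S}.\tag{15}$$
For $S\le R$, this bound holds for all regular pairs.

**The GF.** The vector $v(\omega)$ depends only on the first $b_j(E)$ bits of each $\omega_j$. Order these bits by the first integer time $S$ at which $b_j(S)$ includes them, and pad the string to length $kE$. By (2), its first $kS$ bits contain all those required for (15). Lemma 4 gives a $CE^3$-Lipschitz GF $g_0$ whose range contains $v(\omega)$ for every regular $\omega$.

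All these vectors lie in the hyperplane $\mathcal H=\{v:p_v(\omega_0)=2^{-R}\}$. After composing with the orthogonal projection onto $\mathcal H$, we may assume that the range of $g_0$ lies in $\mathcal H$.

Fix a vector $w$ with $p_w(\omega_0)=1$. Define $g_1$ in three pieces, according to the first input $u_1$.

- On $[0,1/3]$, interpolate linearly from $E^22^{-E}w$ to $2^{-R}w$.
- On $[1/3,2/3]$, interpolate linearly from $2^{-R}w$ to $g_0(0,u_2,\dots,u_k)$.
- On $[2/3,1]$, use $g_0(3u_1-2,u_2,\dots,u_k)$.

Then $g_1$ is $CE^3$-Lipschitz. For large $E$, its range lies in $\mathcal H\cup\{sw:s\ge E^22^{-E}\}$. Let $g=E^{-4}g_1$ and $x=0$. For small $\delta$, the function $g$ is $L$-Lipschitz and $\operatorname{dist}(x,\mathcal G)\le\delta$.

**Failure of least squares.** With $z=0$ we have $y=0$. Since $Aw\ne0$ almost surely, $E^22^{-E}\|Aw\|$ exceeds the bound in (14) with probability tending to 1. If this happens and $\omega$ is regular, every solution of (1) lies in $E^{-4}\mathcal H$. Therefore
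$$\|\hat x-x\|\ge cE^{-4}2^{-R}\ge\delta^{\alpha+\upsilon}.\qquad∎$$

### D. Proof of Theorem 3

Let $q=m-k$ and $w=n-1-m$.

**Lower bounds on $\alpha$.** Take a feasible schedule. List all its points, with multiplicity, as $t_1\le t_2\le\cdots$. Extend the list by $t_i=R$ for $i\le0$, and by $t_i=E$ after the last point. We claim that, for every integer $u\ge0$,
$$t_{u+1}+\dots+t_{u+q}\le t_u+\dots+t_{u-m+1}.\tag{16}$$

Let $\ell_j$ be the last point of $\mathcal T_j$ with list index at most $u$, or $R$ if there is none. Let $r_j$ be its next point, or $E$ if there is none. Then $\sum_j\ell_j$ is at most the right side of (16). The $i$th smallest value $r_{(i)}$ among the $r_j$ is at least $t_{u+i}$. At $S=r_{(q)}$, feasibility gives
$$kS\ge\sum_j\big(\min(r_j,S)-\ell_j\big)=r_{(1)}+\dots+r_{(q)}+kS-\sum_j\ell_j.$$
This proves (16).

Let $V_i$ be the average of $t_{(i-1)q+1},\dots,t_{iq}$. Then $V_i=R$ for $i\le0$, and $V_{\lceil w/q\rceil+1}=E$. Since the list is nondecreasing, (16) with $u=iq$ gives $V_{i+1}\le(m/q)V_i$. This proves the left inequality of (3).

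If $m=hq$, the same inequality gives $V_{i+1}\le V_i+\dots+V_{i-h+1}$. When $q$ also divides $w$, we conclude that $E\le R\,\Phi_{w/q+1}$.

**Upper bounds on $\alpha$.** Let $d=\lfloor(n-1)/m\rfloor$, $R=1$ and $E=(m/q)^d$. Give each $\mathcal T_j$ the points $(m/q)^l$ for $1\le l<d$. Every interval $(s,s')\subset(R,E)$ free of these points has $s\ge(q/m)s'$. So $b_j(S)\le(k/m)S$, and the schedule is feasible. This proves the right inequality of (3).

Finally, assume the divisibility conditions. Split the $m$ indices into $h$ groups of size $q$. Let $R=1$ and $E=\Phi_{w/q+1}$. For $1\le i\le w/q$, give the point $\Phi_i$ to each member of group $i\bmod h$.

For $l\ge1$, the gap ending at $\Phi_l$ has length $\Phi_l-\Phi_{l-h}=\Phi_{l+1}-\Phi_l$, and these lengths are nondecreasing in $l$. Let $S\in[\Phi_i,\Phi_{i+1}]$ with $0\le i\le w/q$. The current gaps of the groups begin at $\Phi_i,\dots,\Phi_{i-h+1}$.

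The group whose gap begins at $\Phi_i$ has $b_j(S)\le\Phi_{i+1}-\Phi_i$. A group whose gap begins at $\Phi_l$ with $l<i$ has $b_j(S)=S-\Phi_l$. Hence
$$\sum_jb_j(S)\le q\big[(h-1)S+\Phi_{i+1}-\Phi_i-\dots-\Phi_{i-h+1}\big]=kS.$$
The schedule is feasible, so $\alpha=1/\Phi_{w/q+1}$. Since $w/q+1=(n-1-k)/(m-k)$, the proof is complete. ∎

## VII. Conclusions

For fixed dimensions and vanishing representation error, $m>k$ random samples from any analytic acquisition system give the optimal stability exponent $1-k/m$ for Lipschitz GFs. The choice of decoder matters. Pruned search and posterior sampling attain this exponent. For transforms of one variable, the worst-case exponent of least squares decays exponentially in $n$ when $k$ and $m$ are fixed. A Lipschitz encoder raises the exponent to 1.

Three questions remain open: the exact exponent of least squares when $D>1$, the best dependence of $\delta_0$ on $n$, and the conditions under which an efficient algorithm attains these exponents.
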